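# Balanced Control Parametrizations for Direct Optimal Control of Nonsmooth Systems with Transversal Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Finite Elements with Switch Detection (FESD) moves the integration grid to the switches of a Filippov system, but keeps the controls on a fixed equidistant grid. This paper asks which control parametrizations on such a grid reproduce the local minimizers of the continuous problem without adding others. We consider unconstrained control-affine problems with a quadratic control cost and exactly integrated dynamics, near a nondegenerate solution whose switches are transversal crossings. If the optimal control jumps at every switch, then all nearby discrete local minimizers converge to it if and only if the parametrization is *balanced*: the $L^2$ projection of every unit step must equal $1/2$ at the jump. No piecewise polynomial parametrization is balanced. Among all rules that interpolate between two neighboring control values, exactly one is balanced, and we give it in closed form. We also construct compactly supported parametrizations of arbitrary order and smoothness for which the reduced Hessian converges as well. For these, the nearby discrete stationary points correspond one-to-one to the nondegenerate continuous ones.

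## 1 Introduction

The aim of this paper is to design control parametrizations for direct optimal control of differential equations with a discontinuous right-hand side. We regard the system

$$\dot x=f_i(x,u):=a_i(x)+B_i(x)u\quad\text{if }x\in R_i,\qquad x(0)=x_0,\tag{1}$$

understood in the sense of Filippov, and the Optimal Control Problem (OCP)

$$\min_u\ J(u):=\frac12\int_0^T|u(t)|^2\,\mathrm dt+E(x(T)).\tag{2}$$

A constant positive definite control weight can be removed by scaling. Further running costs that are affine in $u$ can be written as an extra state.

The adjoint of (2) jumps at a switch, and so in general does the optimal control. On a grid of width $H$, approximating a jump at time $s$ costs an amount of order $H$ that depends periodically on $s/H$. The derivative of this cost with respect to $s$ is of order one, whatever integrator is used. We ask whether the basis functions can be shaped so that this dependence disappears, while the grid stays fixed and the basis stays local.

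**Related work:** Stewart and Anitescu [16] showed that time-stepping methods give wrong sensitivities for discontinuous systems. The resulting artificial minima are studied in [11]. Nurkanović, Sperl, Albrecht and Diehl [12] introduced FESD, building on Stewart's reformulation [15] and on the variable step sizes of Baumrucker and Biegler [2]. Their convergence theory concerns states and sensitivities for a given control. For optimization they use piecewise constant controls on an equidistant grid, as in [3], and note that other local parametrizations could be used. Our question starts from that remark.

For smooth dynamics, Bourdin and Trélat [5] prove convergence of solutions with piecewise constant controls. Bourdin and Dhar [4] show that continuity of the Hamiltonian, which is lost with fixed sampling times, is recovered with optimal ones. For hybrid systems, this continuity is the optimality condition for the switching times [13]. One can make the switching times explicit variables of the transcription [8, 17], which requires a switching structure to be supplied. The reduction to a function of the switching times that we use in the proofs follows the two-stage approach of [17]. Kong, Council and Johnson [10] keep a fixed grid and handle moving switches inside their algorithm by extending the reference inputs. To our knowledge, the shape of the control basis has not been used for this purpose.

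Three ideas from other fields are close to ours. Speight and Ward [14] designed a lattice model in which the energy of a kink does not depend on its position. Foster and Richards [7] computed the projection of a step onto linear splines. Splines of high degree approach band-limited functions [1], which is the starting point of our second construction.

**Contributions:** The convergence results below assume exact integration. They are local, and hold near trajectories that satisfy a second-order condition and cross the switching surfaces transversally, with a margin for the overshoot of the discrete control (Assumption 2).

1. We find the only balanced two-point interpolation rule (Theorem 8). With $y=2(t/H-n)-1$ on the $n$-th control interval, it reads
$$u(t)=\frac{q_n+q_{n+1}}2+\frac{q_{n+1}-q_n}2\;y\sqrt{\frac{\alpha^2-1}{\alpha^2-y^2}},\qquad\alpha\tanh\alpha=1,\ \alpha>0.$$
With this rule, every discrete stationary point near a nondegenerate minimizer has switching times that are correct up to $O(H)$ (Theorem 14).
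2. For every $d\ge1$ we construct a compactly supported $C^d$ generator that reproduces polynomials of degree $d$ and satisfies a second balance condition (Theorem 10). With it, each nondegenerate stationary point of the OCP has exactly one discrete counterpart, and there are no others nearby (Theorem 15).
3. Balance is necessary when the optimal control jumps at every switch (Theorem 14), and no spline space has it (Proposition 7).

Both constructions are independent of the problem data and of the number and order of the switches.

**Organization of the paper:** Section 2 reduces the OCP to a problem in the switching times. Section 3 constructs the parametrizations, and Section 4 contains the convergence theory. Section 5 discusses their use and solves an example. Section 6 concludes.

**Notation:** The $L^r$ norm is $\|\cdot\|_r$ and the $L^2$ inner product is $\langle\cdot,\cdot\rangle$. The indicator function of $(-\infty,\tau)$ is $\chi_\tau$. Piecewise continuous functions are taken to be right-continuous. The jump at a switching time is $[m]_j:=m(s_j^-)-m(s_j^+)$. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $H$ or on the switching times. *Exponentially small* means $O(e^{-c/H})$.

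## 2 Optimal control problems with transversal switches

This section introduces the trajectories that we study and states the main assumption.

### 2.1 Regular controls

The regions are given in Stewart's form, $R_i=\{x\mid g_i(x)<\min_{l\ne i}g_l(x)\}$. The functions $a_i,B_i,g_i,E$ are of class $C^\infty$. Since the analysis is local, we may take $a_i$ and $B_i$ to have compact support.

Fix a sequence of regions, relabeled $0,\dots,k$, in which a region may occur more than once. Put $\psi_j=g_{j-1}-g_j$. For $s=(s_1,\dots,s_k)$ with $0=s_0<s_1<\dots<s_k<s_{k+1}=T$, let $x$ be the continuous solution of

$$\dot x=f_j(x,u)\ \text{ on the arc }(s_j,s_{j+1}),\qquad x(0)=x_0,\tag{3}$$

and set $\Psi(u,s)=(\psi_j(x(s_j)))_{j=1}^k$.

**Definition 1.** A piecewise continuous control $u$ is *regular with switching times $s$* if the solution of (3) has the following properties. It lies in $R_j$ on $[s_j,s_{j+1}]\setminus\{s_1,\dots,s_k\}$. The minimal components of $g(x(s_j))$ are exactly $g_{j-1}$ and $g_j$. Finally, for $v=u(s_j^\pm)$,

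$$\nabla\psi_j(x(s_j))^\top f_l(x(s_j),v)>0,\qquad l\in\{j-1,j\}.\tag{4}$$

Near each switch, both vector fields increase $\psi_j$ at a positive rate. Going through the switches one at a time gives three standard facts. The solution of (3) is the unique Filippov solution of (1). Regularity persists under small $L^\infty$ perturbations of $u$, with continuously varying switching times $s(u)$. Near a regular pair, $\Psi(u,s)=0$ holds only for $s=s(u)$.

### 2.2 Frozen switching times

The *frozen problem* minimizes $\frac12\|u\|_2^2+E(x(T))$ subject to (3) and $\Psi(u,s)=0$, with $s$ fixed. Its Lagrangian is

$$\mathcal L(u,\nu,s)=\tfrac12\|u\|_2^2+E(x(T))+\nu^\top\Psi(u,s).$$

Define the adjoint by

$$\dot p=-\mathrm D_xf_j(x,u)^\top p,\qquad p(T)=\nabla E(x(T)),\qquad[p]_j=\nu_j\nabla\psi_j(x(s_j)).\tag{5}$$

Put $z=(x,p)$, and $W(u,\nu,s)=-B_j(x)^\top p$ on the $j$-th arc. Then $\nabla_u\mathcal L=u-W$. Since (3) and (5) are affine in $u$, Gronwall's lemma gives:

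- **(F1)** The maps $(u,\nu)\mapsto z,W$ are smooth from $L^1\times\mathbb R^k$ to $L^\infty$. They and their derivatives are bounded on bounded sets, uniformly in $s$.
- **(F2)** For $u\in L^2$, the values $W\in L^2$ and $\Psi$, and their first $(u,\nu)$-derivatives, are norm-continuous in $(u,\nu,s)$.

Let $B^1,B^2,\dots$ be the columns of $B_j$. Differentiating $W$ along an arc gives

$$\dot W=\ell_j(z)+\Lambda_j(z)u,\qquad(\Lambda_j)_{il}=p^\top(\mathrm DB^l\,B^i-\mathrm DB^i\,B^l),\tag{6}$$

with a smooth function $\ell_j$. Note that $\Lambda_j$ is skew-symmetric.

Suppose that $u$ is continuous at $s_j$. To first order, delaying $s_j$ by $\varepsilon$ changes the state after the switch by $\varepsilon(f_{j-1}-f_j)$, and changes $\Psi_j$ by $\varepsilon\nabla\psi_j^\top f_{j-1}$. Hence $\partial_{s_j}\mathcal L=[p^\top f]_j$. We write this as

$$\partial_{s_j}\mathcal L=G_j+[W]_j^\top\Big(\frac{W(s_j^-)+W(s_j^+)}2-u(s_j)\Big),\qquad G_j:=\big[p^\top a-\tfrac12|W|^2\big]_j.\tag{7}$$

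### 2.3 Main assumption and the reduced cost

Let $\Theta\supseteq[0,1]$ be a compact interval. It will account for the overshoot of the parametrization.

**Assumption 2.** There are a compact box $S$ of switching times, with nonempty interior, and a continuous map $S\ni s\mapsto(u_s,\nu_s)\in L^2\times\mathbb R^k$ such that for all $s\in S$:

(a) The Karush–Kuhn–Tucker (KKT) conditions $u_s=W(u_s,\nu_s,s)$ and $\Psi(u_s,s)=0$ hold. At this point $\mathrm D_u\Psi$ is onto, and $\mathrm D^2_u\mathcal L[v,v]\ge c\|v\|_2^2$ on its kernel.

(b) The control $u_s$ is regular with switching times $s$. With $\Delta_j(s):=[u_s]_j$, inequality (4) holds for all $v=u_s(s_j^+)+\vartheta\Delta_j(s)$, $\vartheta\in\Theta$.

Part (a) implies that the derivative of $(u,\nu)\mapsto(u-W,\Psi)$ is invertible at $(u_s,\nu_s)$. The *reduced cost* is $V(s):=J(u_s)$.

Substituting $u=W$ into (3) and (5) gives a smooth vector field $X_j(z)$, with flow $\Phi_j^t$. For a general control, $\dot z=X_j(z)+Y_j(z)(u-W)$ with smooth $Y_j$. Let $\zeta$ collect $\nu$ and the values of $z$ at both ends of every arc. The KKT conditions are then a smooth square system $\mathcal S(\zeta,s)=0$. It consists of

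$$z(s_{j+1}^-)-\Phi_j^{s_{j+1}-s_j}(z(s_j^+))=0,\qquad j=0,\dots,k,\tag{8}$$

the boundary and junction conditions in (3) and (5), and $\Psi=0$.

**Lemma 3.** *Under Assumption 2, $\mathrm D_\zeta\mathcal S$ is invertible at the point $\zeta(s)$ that belongs to $(u_s,\nu_s)$. The functions $\zeta$ and $V$ are smooth, and $\partial_jV=G_j$.*

*Proof.* A kernel vector of $\mathrm D_\zeta\mathcal S$ gives a solution $(\delta z,\delta\nu)$ of the linearized boundary value problem. Let $\delta u$ be the induced variation of $W$. Then $(\delta u,\delta\nu)$ is in the kernel of the derivative of $(u-W,\Psi)$, so it vanishes, and so does $\delta z$. Smoothness follows from the implicit function theorem.

Now differentiate $V(s)=\mathcal L(u_s,\nu_s,s)$. By the KKT conditions, the variations of $\nu_s$ and of the smooth pieces of $u_s$ contribute nothing. Moving $s_j$ together with the jump of the control contributes $[\frac12|u_s|^2+p^\top f]_j=G_j$. ∎

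Thus $\nabla V=0$ is the continuity of the Hamiltonian in the hybrid maximum principle. If $s\in\operatorname{int}S$ and $\nabla V(s)\ne0$, then $u_s$ is not a local minimizer of (2) in $L^2$.

**Example 1.** Regard the dry friction model $\dot x\in u-\operatorname{sign}(x)$ with $x(0)=-1$, $T=1$ and $E(x)=-4x$. Here $u_s=1/s-1$ before the switch and $u_s=4$ after it. Therefore

$$V(s)=\frac1{2s}+\frac{9s}2-5,\qquad\Delta(s)=\frac1s-5.$$

The function $V$ is strictly convex, with minimum $V(1/3)=-2$. Condition (4) reads $v>1$, so Assumption 2 holds with $S=[0.25,0.36]$ and $\Theta=[-0.26,1.26]$.

## 3 Balanced control parametrizations

This section defines the two balance conditions and constructs parametrizations that satisfy them. It does not involve the OCP.

### 3.1 Local parametrizations

A family $(\beta_i)$ is *stable* if $c\sum q_i^2\le\|\sum q_i\beta_i\|_2^2\le C\sum q_i^2$.

**Definition 4.** A *local parametrization* consists of finitely many generators on $\mathbb R$ and finitely many boundary functions for each end of the horizon. All of them are compactly supported and Lipschitz on every cell $[n,n+1)$. We require that:

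(a) the integer translates $(\beta_i)$ of the generators are stable, and a combination of them with bounded coefficients equals $1$;

(b) for large $N$, the translates supported in $[0,N]$, together with the boundary functions placed at $0$ and $N$, are stable on $[0,N]$ uniformly in $N$, and their span contains the constants.

For $H=T/N$, the control space $U_H$ is the span in (b), rescaled to $[0,T]$ and used for every component of $u$.

Spline spaces on the equidistant grid, of any degree and smoothness, are of this form. Let $P_H$ be the $L^2$ projection onto $U_H$, with kernel $K_H$. The projection $P$ on the real line has the kernel

$$K(\xi,\eta)=\sum_{i,l}\beta_i(\xi)(\Gamma^{-1})_{il}\,\beta_l(\eta),$$

where $\Gamma$ is the Gram matrix of $(\beta_i)$.

**Lemma 5.** *It holds that $|K(\xi,\eta)|\le Ce^{-c|\xi-\eta|}$ and $|K_H(t,\tau)|\le CH^{-1}e^{-c|t-\tau|/H}$. For $t$ in a fixed compact subset of $(0,T)$, the difference $K_H(t,\tau)-H^{-1}K(t/H,\tau/H)$ is exponentially small. If all basis functions are Lipschitz, the same statements hold for the first derivatives, with $H^{-2}$ in the bound for $K_H$.*

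*Proof.* By [6], if a symmetric band matrix has its spectrum in $[a,b]\subset(0,\infty)$, the entries of its inverse are bounded by $Ce^{-c|i-l|}$. The constants depend only on $a$, $b$ and the bandwidth. This gives the decay bounds.

For the comparison, write $K(\xi,\eta)=\sum_i\beta_i(\xi)\tilde\beta_i(\eta)$ with the dual functions $\tilde\beta_i=\sum_l(\Gamma^{-1})_{il}\beta_l$. Let $\beta_i$ be supported at distance at least $cN$ from both ends of $[0,N]$. Drop from $\tilde\beta_i$ the translates that are not supported in $[0,N]$. This is an exponentially small change, and the result satisfies the equations for the dual function on $[0,N]$ up to an exponentially small residual. By stability, the coefficients of the two dual functions are exponentially close. ∎

In particular, $P$ extends to functions of polynomial growth, and $P_H$ is bounded on $L^1$ and $L^\infty$ uniformly in $H$. Put $e_\xi=(P-I)\chi_\xi$ and $e_{H,\tau}=(P_H-I)\chi_\tau$. Since constants are reproduced,

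$$|e_{H,\tau}(t)|\le Ce^{-c|t-\tau|/H},\qquad\|e_{H,\tau}-e_{H,\tau'}\|_1\le C|\tau-\tau'|.\tag{9}$$

A function $w$ that is Lipschitz on every arc equals $w(T)+\sum_j[w]_j\chi_{s_j}-\int_0^T\dot w(\tau)\chi_\tau\,\mathrm d\tau$. Hence

$$(P_H-I)w=\sum_j[w]_j\,e_{H,s_j}+\rho_w,\qquad\rho_w:=-\int_0^T\dot w(\tau)\,e_{H,\tau}\,\mathrm d\tau,\qquad\|\rho_w\|_\infty\le CH\|\dot w\|_\infty.\tag{10}$$

By density, $P_H\to I$ strongly in $L^2$.

The *range* of the parametrization is the smallest closed interval that contains all values of all functions $P\chi_\xi$. We also define the $1$-periodic functions

$$D(\xi)=\|e_\xi\|_2^2,\qquad\omega(\xi)=\tfrac12-(P\chi_\xi)(\xi),\qquad\mu_\pm(\xi)=\int_{\pm(\eta-\xi)>0}K(\xi,\eta)\,|\eta-\xi|\,\mathrm d\eta.$$

**Definition 6.** A local parametrization is *balanced* if $\omega\equiv0$. It is *doubly balanced* if, in addition, its basis functions are Lipschitz and $\mu_+$ and $\mu_-$ are constant.

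**Proposition 7.** *It holds that $D'=2\omega$ between the integers. In particular, $\omega$ has mean zero, and balance is equivalent to $D$ being constant. If the generators are polynomials on every cell, the parametrization is not balanced.*

*Proof.* Let $v=\chi_{\xi+\varepsilon}-\chi_\xi$ with $\varepsilon>0$. Since $Pe_\xi=0$,

$$D(\xi+\varepsilon)-D(\xi)=-2\langle e_\xi,v\rangle+\|(P-I)v\|_2^2=\varepsilon-2\int_\xi^{\xi+\varepsilon}P\chi_\xi+O(\varepsilon^2).$$

This proves the first claim. Next, let $d$ be the largest degree of the $\beta_i$ on $(0,1)$, and let $\lambda\ne0$ collect their coefficients of $\xi^d$. On this cell,

$$(P\chi_\xi)(\xi)=\int_{-\infty}^0K(\xi,\eta)\,\mathrm d\eta+\int_0^\xi K(\xi,\eta)\,\mathrm d\eta.$$

The first term is a polynomial of degree at most $d$. In the second, $\xi^{2d+1}$ has the coefficient $\lambda^\top\Gamma^{-1}\lambda/(d+1)>0$. ∎

### 3.2 The balanced two-point hold

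Let $\varphi:[0,1]\to\mathbb R$ be Lipschitz with $\varphi(0)=0$ and $\varphi(1)=1$. The associated *two-point hold* is

$$u((n+\xi)H)=(1-\varphi(\xi))\,q_n+\varphi(\xi)\,q_{n+1},\qquad\xi\in[0,1].$$

It is a local parametrization, because $\varphi$ and $1-\varphi$ are linearly independent. Its generator is $\beta(\xi)=\varphi(1+\xi)$ on $[-1,0]$ and $\beta(\xi)=1-\varphi(\xi)$ on $[0,1]$. We assume neither symmetry nor monotonicity of $\varphi$.

**Theorem 8.** *Exactly one two-point hold is balanced. It is given by*

$$2\varphi(\xi)-1=y\sqrt{\frac{\alpha^2-1}{\alpha^2-y^2}},\qquad y=2\xi-1,\tag{11}$$

*where $\alpha=1.19967\ldots$ is the positive root of $\alpha\tanh\alpha=1$. For this hold $D\equiv(\alpha^2-1)/4$, and the range is contained in $[-0.26,1.26]$.*

*Proof.* We first compute $\omega$ for an arbitrary hold. Put

$$\sigma=2\varphi-1,\qquad\bar\sigma=\int_0^1\sigma,\qquad\gamma=\Big(\int_0^1\sigma^2\Big)^{1/2}.$$

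The Gram matrix is tridiagonal, with off-diagonal entries $m=(1-\gamma^2)/4$ and diagonal entries $1-2m$. Fix $\xi\in[0,1)$. The coefficients $q_n$ of $P\chi_\xi$ are bounded and satisfy

$$mq_{n-1}+(1-2m)q_n+mq_{n+1}=\int_{-\infty}^\xi\beta(\eta-n)\,\mathrm d\eta.$$

The right-hand side is $0$ for $n\ge2$ and $1$ for $n\le-1$. The characteristic root inside the unit disc is $\varrho=(\gamma-1)/(\gamma+1)$. Thus $q_{n+1}=\varrho q_n$ for $n\ge1$, and $1-q_{n-1}=\varrho(1-q_n)$ for $n\le0$. Since $m(1-\varrho)=(1-\gamma)/2$, the two remaining equations are

$$m(q_0-q_1)+\tfrac{1+\gamma}2\,q_1=\int_0^\xi\varphi,\qquad m(q_0-q_1)+\tfrac{1+\gamma}2\,(1-q_0)=\int_\xi^1(1-\varphi).$$

Subtracting and adding them gives

$$q_0+q_1-1=\frac{y+\bar\sigma}{1+\gamma},\qquad q_0-q_1=\frac Q{\gamma(1+\gamma)},\qquad Q:=\gamma+\bar\sigma-2\int_0^\xi\sigma.\tag{12}$$

As $(P\chi_\xi)(\xi)=\frac12(q_0+q_1)-\frac12\sigma(q_0-q_1)$, we obtain

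$$\omega=\frac{\sigma Q-\gamma(y+\bar\sigma)}{2\gamma(1+\gamma)}.\tag{13}$$

Suppose that $\omega\equiv0$. Since $\omega(0)=-\bar\sigma/(2\gamma)$, we have $\bar\sigma=0$. Because $\mathrm dQ/\mathrm dy=-\sigma$, equation (13) now says that $Q^2+\gamma y^2$ is constant. At $y=-1$ we have $Q=\gamma$. With $\alpha:=\sqrt{1+\gamma}$ it follows that $Q=\sqrt{\gamma(\alpha^2-y^2)}$, and $\sigma=\gamma y/Q$ is the function in (11).

The definition of $\gamma$ imposes one more condition:

$$\gamma^2=\gamma\int_0^1\frac{y^2\,\mathrm dy}{\alpha^2-y^2}=\gamma\big(\alpha\operatorname{artanh}(1/\alpha)-1\big).$$

This is equivalent to $\alpha\tanh\alpha=1$, which has exactly one positive root. The root exceeds $1$. Conversely, for this root the hold (11) has $\bar\sigma=0$, $\gamma=\alpha^2-1$ and the above $Q$. Hence (13) vanishes.

It remains to compute the constants. At $\xi=0$ we have $q_n=\varrho^n/2$ for $n\ge0$. The function $e_0$ is orthogonal to $1$ and to $P\chi_0$, so

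$$D=\langle e_0,1-\chi_0\rangle=\int_0^\infty P\chi_0=\frac14+\frac{\varrho}{2(1-\varrho)}=\frac\gamma4.$$

By (12), the inequality $Q\ge\gamma$ and the Cauchy–Schwarz inequality,

$$0\le1-2q_1=\frac{Q/\gamma-y}{\alpha^2}\le\gamma^{-1/2}<1.51.$$

The same bounds hold for $2q_0-1$. Since $|\varrho|<0.4$, all $q_n$ lie in $[-0.26,1.26]$. So do the values of $P\chi_\xi$, because $0\le\varphi\le1$. ∎

**Remark 9.** The value $D\approx0.110$ is close to the smallest one possible, by an argument of Ismagilov [9]. The operator $\int_0^T\chi_s\otimes\chi_s\,\mathrm ds$ has the eigenvalues $T^2\pi^{-2}(n-\frac12)^{-2}$, $n\ge1$. For every $M$-dimensional subspace $U\subset L^2(0,T)$, the integral of $\operatorname{dist}(\chi_s,U)^2$ is at least the sum of those with $n>M$. Hence $\sup_s\operatorname{dist}(\chi_s,U)^2\ge T/(\pi^2(M+\frac12))$. Every balanced parametrization with one generator therefore has $D\ge\pi^{-2}\approx0.101$.

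### 3.3 Doubly balanced parametrizations of arbitrary order

The space of band-limited functions is invariant under all translations, but it has no local basis. We approximate it by splines of high degree. We then remove the remaining imbalance exactly, by a compactly supported correction.

**Theorem 10.** *For every integer $d\ge1$ there is a doubly balanced local parametrization with a single generator of class $C^d$. Its spaces $U_H$ contain all polynomials of degree at most $d$, and its range is contained in $[-0.1,1.1]$.*

*Proof. Step 1: the ansatz.* Let $m=d+2$, and let $l>d$ be a multiple of $4$. Let $\beta_0$ be the centered B-spline of order $2n\ge m+2$. Its Fourier transform is $\hat\beta_0(\theta)=(\sin(\theta/2)/(\theta/2))^{2n}$. Let $\mathcal X^m$ be the space of real $1$-periodic $C^m$ functions that vanish at $0$. With $\delta f=\frac12(f(\cdot+1)-f(\cdot-1))$ and $\epsilon=(\epsilon_1,\epsilon_2)\in\mathcal X^m\times\mathcal X^m$, put

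$$\beta=\beta_0-\big(\epsilon_1\,\delta^l\beta_0+\epsilon_2\,\delta^{l+1}\beta_0\big)''.$$

This function is compactly supported and of class $C^d$. The $\epsilon_i$ are periodic, and $\delta^l$ annihilates polynomials of degree at most $d$. Hence

$$\sum_jj^a\beta(\xi-j)=\sum_jj^a\beta_0(\xi-j),\qquad a=0,\dots,d.\tag{14}$$

The right-hand sides form a basis of the polynomials of degree at most $d$.

*Step 2: the kernel.* Let $Z(\xi,\theta)=\sum_j\beta(\xi-j)e^{\mathrm ij\theta}$ for $0<|\theta|\le\pi$. It satisfies $Z(\xi+1,\theta)=e^{\mathrm i\theta}Z(\xi,\theta)$. Let $Z_1$ and $Z_2$ be the unique first and second antiderivatives in $\xi$ with the same property. Define

$$r_a(\xi,\theta)=\sum_{j\ne0}\Big(\frac\theta{\theta+2\pi j}\Big)^ae^{2\pi\mathrm ij\xi},\qquad b=r_{2n+2}+\theta^2\sin^l\theta\,(\epsilon_1+\mathrm i\epsilon_2\sin\theta)(1+r_{2n}),$$

and $\mathcal D=1+(\mathrm i\theta)^{-1}\partial_\xi$. Poisson summation gives

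$$(Z,\ Z_1,\ Z_2)=\hat\beta_0(\theta)\,e^{\mathrm i\theta\xi}\Big(1+\mathcal D^2b,\ \frac{1+\mathcal Db}{\mathrm i\theta},\ -\frac{1+b}{\theta^2}\Big).\tag{15}$$

Since $|\theta+2\pi j|\ge\pi(2|j|-1)$, we have

$$\|r_a(\cdot,\theta)\|_{C^m}\le C|\theta/\pi|^a\quad\text{for }a\ge m+2,\tag{16}$$

with $C$ independent of $a$. Therefore $\epsilon\mapsto\theta^{-4}b\in C^m$ is an affine map that is bounded uniformly in $\theta$ and $n$.

In the rest of this proof, $\|\cdot\|$ is the norm of $L^2(0,1)$ in $\xi$. As $r_{2n+2}$ has mean zero,

$$\|1+\mathcal D^2b\|\ge\Big|1+\int_0^1b\,\mathrm d\xi\Big|\ge\frac12$$

for $\epsilon$ in a ball that does not depend on $n$. Thus the symbol $\|Z\|^2$ of the Gram matrix is bounded away from zero. The translates of $\beta$ are stable, and

$$K(\xi,\eta)=\frac1{2\pi}\int_{-\pi}^\pi\frac{Z(\xi,\theta)\overline{Z(\eta,\theta)}}{\|Z\|^2}\,\mathrm d\theta.\tag{17}$$

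*Step 3: two equations that imply double balance.* For $a=1,2$ define

$$A_a(\xi)=\int_{-\pi}^\pi\frac{|Z_a(\xi,\theta)|^2-|Z_a(0,\theta)|^2}{\|Z\|^2}\,\mathrm d\theta.$$

For a positive integer $M$,

$$\int_{\xi-M}^\xi Z\,\mathrm d\eta=(1-e^{-\mathrm iM\theta})Z_1,\qquad\int_{\xi-M}^\xi(\xi-\eta)Z\,\mathrm d\eta=(1-e^{-\mathrm iM\theta})Z_2-Me^{-\mathrm iM\theta}Z_1.\tag{18}$$

Insert these identities into (17), and subtract the result at $\xi=0$. The differences $Z\overline{Z_a}\,\|Z\|^{-2}\big|_0^\xi$ are rational functions of $e^{\mathrm i\theta}$. By (15) they are bounded, hence smooth on the circle. So the terms that contain $e^{\mathrm iM\theta}$ vanish as $M\to\infty$.

Moreover, $\operatorname{Re}(Z\overline{Z_1})=\frac12\partial_\xi|Z_1|^2$ and $\operatorname{Re}(Z\overline{Z_2})=\frac12\partial_\xi^2|Z_2|^2-|Z_1|^2$. Taking real parts gives

$$-2\pi\,\omega\big|_0^\xi=\tfrac12A_1'\big|_0^\xi,\qquad2\pi\,\mu_-\big|_0^\xi=\tfrac12A_2''\big|_0^\xi-A_1(\xi).$$

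If $A_1=A_2=0$, then $\omega$ and $\mu_-$ are constant. Then $\omega\equiv0$, since it has mean zero. Also $\mu_+=\mu_-$, since $P$ reproduces linear functions.

*Step 4: solving the equations.* Regard the map $\mathcal A_n:\epsilon\mapsto(A_2,A_1)\in\mathcal X^m\times\mathcal X^{m-1}$. By (15),

$$A_2=\int_{-\pi}^\pi\frac{|1+b|^2\big|_0^\xi}{\theta^4\|1+\mathcal D^2b\|^2}\,\mathrm d\theta,\qquad A_1=\int_{-\pi}^\pi\frac{|1+\mathcal Db|^2\big|_0^\xi}{\theta^2\|1+\mathcal D^2b\|^2}\,\mathrm d\theta.$$

By Step 2, $\mathcal A_n$ is smooth on a fixed ball, and its second derivative is bounded uniformly in $n$. By (16) and dominated convergence, $\mathcal A_n(0)\to0$ as $n\to\infty$. For the same reason, $\mathrm D\mathcal A_n(0)$ converges in norm to the operator obtained by setting $r_{2n}=r_{2n+2}=0$. This operator is

$$\epsilon\mapsto\Big(2\epsilon_1\int_{-\pi}^\pi\frac{\sin^l\theta}{\theta^2}\mathrm d\theta,\quad2\epsilon_1\int_{-\pi}^\pi\sin^l\theta\,\mathrm d\theta+2\big(\epsilon_2'-\epsilon_2'(0)\big)\int_{-\pi}^\pi\frac{\sin^{l+1}\theta}\theta\mathrm d\theta\Big).$$

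All three integrals are positive, and $\epsilon_2\mapsto\epsilon_2'-\epsilon_2'(0)$ is an isomorphism from $\mathcal X^m$ onto $\mathcal X^{m-1}$. Hence the limit operator is invertible. By the contraction principle, $\mathcal A_n$ has a zero for every large $n$, and this zero tends to $0$ as $n\to\infty$.

*Step 5: range and boundary functions.* Use (15), (17) and (18) to evaluate $\int_{\xi-M}^\xi K(t,\eta)\,\mathrm d\eta$. Uniformly in $t$, $\xi$ and $M$, it differs from the value obtained with $b=0$ by at most $C\int|\theta|^{-3}\|b\|_{C^2}\,\mathrm d\theta$. This bound tends to zero. For $b=0$ the kernel is $\sin(\pi(t-\eta))/(\pi(t-\eta))$, whose integrals over half-lines lie in the Gibbs interval $[-0.09,1.09]$. This gives the range for large $n$.

For the left boundary functions, take the left-hand sides of (14) and sum only over the translates that are not supported in $[0,\infty)$. The other translates vanish at $0$ together with $d$ derivatives. So the boundary functions have the same $d$-jets at $0$ as the polynomials (14). On the first cell they are therefore linearly independent modulo the other translates. The right end is treated in the same way.

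It follows that the boundary coefficients of a combination are bounded by its norm on the first and last cells. The remaining coefficients are then bounded by the stability of the translates. By (14), the span contains the required polynomials. ∎

## 4 Convergence theory

In this section we fix a local parametrization and suppose that Assumption 2 holds with an interval $\Theta$ that contains its range. The discrete problem is to minimize $J$ over $U_H$, with (1) integrated exactly. We first reduce it to the switching times. We then study the gradient and the Hessian of the reduced cost.

### 4.1 Reduction to the switching times

**Lemma 11.** *There is an $r>0$ such that for all small $H$ and all $s,s'\in S$:*

*(a) The frozen problem on $U_H$ has exactly one KKT point $(u_{H,s},\nu_{H,s})$ with $\|u_{H,s}-u_s\|_2\le r$. It is the unique minimizer of that problem in this ball.*

*(b) Its state, adjoint and multiplier differ from those of $(u_s,\nu_s)$ by $O(H)$ in the maximum norm. Uniformly on $[0,T]$,*

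$$u_{H,s}=u_s+\sum_j\Delta_j(s)\,e_{H,s_j}+O(H).\tag{19}$$

*(c) It holds that $\|u_{H,s}-u_{H,s'}\|_1+|\nu_{H,s}-\nu_{H,s'}|\le C|s-s'|$. The state and adjoint are Lipschitz in $(t,s)$ on each set $\{s_j<t<s_{j+1}\}$, uniformly in $H$.*

*(d) The control $u_{H,s}$ is regular with switching times $s$.*

*Proof.* Through $u=P_Hw$ and $w=W(u,\nu,s)$, the KKT points correspond to the zeros in $L^2\times\mathbb R^k$ of

$$F_{H,s}(w,\nu)=\big(w-W(P_Hw,\nu,s),\ \Psi(P_Hw,s)\big).$$

By (F1), the operator $\mathrm D_uW$ has a bounded integral kernel, so it is compact on $L^2$. The projections $P_H$ are self-adjoint and converge strongly to $I$. Hence $\mathrm DF_{H,s}(u_s,\nu_s)$ converges in norm to the invertible derivative of $(u-W,\Psi)$. By (F2), the convergence is uniform on $S$. The second derivatives are uniformly bounded. Therefore, on a ball of fixed radius about $(u_s,\nu_s)$,

$$\|(w,\nu)-(w',\nu')\|\le C\|F_{H,s}(w,\nu)-F_{H,s}(w',\nu')\|.\tag{20}$$

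By (F1), (9) and (10), the residual at the center is $O(\|P_Hu_s-u_s\|_1)=O(H)$. The contraction principle gives a zero $(w,\nu)$ at distance $O(H)$ from the center.

Put $u=P_Hw$. Then $\|u-u_s\|_1=O(H)$, and (F1) gives the first claim of (b), as well as $\|w-u_s\|_\infty=O(H)$. Thus $u$ is uniformly bounded, and $w$ is uniformly Lipschitz on the arcs by (6). Now (10) gives (19).

For (a), let $(u',\nu')$ be any KKT point with $\|u'-u_s\|_2\le r$. It satisfies

$$P_H\mathrm D_u\Psi(u',s)^*(\nu'-\nu_s)=P_H\big(W(u',\nu_s,s)-u'\big)=O(r).$$

For small $r$ and $H$, the operator $P_H\mathrm D_u\Psi(u',s)^*$ is bounded below on the whole ball. The corresponding zero of $F_{H,s}$ is therefore within $O(r)$ of the center, and (20) gives uniqueness.

Next, let $u+v\in U_H$ be feasible and in the ball. Then $|\mathrm D_u\Psi(u_s,s)v|\le Cr\|v\|_2$, so $v$ is within $Cr\|v\|_2$ of the kernel in Assumption 2(a). Taylor's formula gives

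$$\mathcal L(u+v,\nu,s)-\mathcal L(u,\nu,s)\ge(c-Cr)\|v\|_2^2.$$

This proves (a) for small $r$.

For (c), it suffices to treat small $\varepsilon=|s-s'|$. Let $\phi$ be the piecewise affine map of $[0,T]$ with $\phi(s_j')=s_j$ for all $j$, and put $\tilde w=w\circ\phi$. Then $\|\tilde w-w\|_1\le C\varepsilon$, and hence $\|P_H\tilde w-u\|_1\le C\varepsilon$. Since $u$ is bounded, Gronwall's lemma gives

$$\|z(u,\nu,s')-z(u,\nu,s)\circ\phi\|_\infty\le C\varepsilon.$$

Together with (F1), this shows that $F_{H,s'}(\tilde w,\nu)=O(\varepsilon)$. Now (20) gives the first claim of (c). The second follows from it, (F1) and the last display.

For (d), fix a small $\varepsilon>0$. For $|t-s_j|\le\varepsilon$, equation (19) reads

$$u(t)=u_s(s_j^+)+\Delta_j(s)\,(P_H\chi_{s_j})(t)+O(\varepsilon+H).$$

By Lemma 5, $(P_H\chi_{s_j})(t)$ is exponentially close to $\Theta$. By Assumption 2(b), both vector fields increase $\psi_j$ at a positive rate on this interval, and $\psi_j$ vanishes at $s_j$. Outside these intervals, the state lies in the correct open region by (b). ∎

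Define the discrete reduced cost $V_H(s)=J(u_{H,s})$ and the open set

$$\mathcal N_H=\{u\in U_H\mid u\text{ is regular},\ s(u)\in\operatorname{int}S,\ \|u-u_{s(u)}\|_2<r\}.$$

Neither $S$ nor $r$ shrinks with $H$.

**Lemma 12.** *For small $H$, the local minimizers of $J$ in $\mathcal N_H$ are exactly the controls $u_{H,s}$ for which $s\in\operatorname{int}S$ is a local minimizer of $V_H$. If $s_j$ is not a grid point, then*

$$\partial_jV_H(s)=\partial_{s_j}\mathcal L(u_{H,s},\nu_{H,s},s).\tag{21}$$

*If the basis functions are continuous, then (21) holds everywhere and $J$ is of class $C^1$ on $\mathcal N_H$. Its stationary points are then exactly the $u_{H,s}$ with $s\in\operatorname{int}S$ and $\nabla V_H(s)=0$.*

*Proof.* A local minimizer $u$ of $J$ also minimizes the frozen problem for $s=s(u)$ locally. The constraint derivative is onto, as seen in the last proof. Hence $u$ is a KKT point and equals $u_{H,s}$. Moreover, $J(u)\ge V_H(s(u))$ on $\mathcal N_H$, with equality along the continuous map $s\mapsto u_{H,s}$. This gives the first claim.

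The map $s\mapsto(u_{H,s},\nu_{H,s})$ is Lipschitz into a finite-dimensional space. The $(u,\nu)$-derivative of $\mathcal L$ on this space vanishes along it. This gives (21) wherever the controls are continuous at $s_j$.

For continuous basis functions, $\Psi$ is of class $C^1$. The matrix $\mathrm D_s\Psi$ is triangular, with positive diagonal by (4). So $s(u)$ and $J$ are of class $C^1$. A control is stationary if and only if both the $u$-derivative on $U_H$ and the $s$-derivative of $\mathcal L$ vanish for some $\nu$. Lemma 11(a) and (21) complete the proof. ∎

### 4.2 Convergence of the reduced gradient

**Theorem 13.** *Under Assumption 2, uniformly on $S$,*

$$V_H(s)=V(s)+\frac H2\sum_j|\Delta_j(s)|^2D(s_j/H)+O(H^2),\tag{22}$$

*and wherever (21) holds,*

$$\partial_jV_H(s)=\partial_jV(s)+|\Delta_j(s)|^2\,\omega(s_j/H)+O(H).\tag{23}$$

*Proof.* Both controls are feasible, so $V_H(s)-V(s)=\mathcal L(u_{H,s},\nu_s,s)-\mathcal L(u_s,\nu_s,s)$. By stationarity and (F1), this equals

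$$\tfrac12\|u_{H,s}-u_s\|_2^2+O(\|u_{H,s}-u_s\|_1^2).$$

Insert (19). By (9), the cross terms and the last term are $O(H^2)$. By Lemma 5, $\|e_{H,s_j}\|_2^2$ is exponentially close to $HD(s_j/H)$. This proves (22).

At $t=s_j$, equation (19) gives

$$u_{H,s}(s_j)=\tfrac12\big(u_s(s_j^-)+u_s(s_j^+)\big)-\omega(s_j/H)\,\Delta_j(s)+O(H).$$

Insert this into (7) and (21). By Lemma 11(b) and Lemma 3, the result is (23). ∎

**Theorem 14.** *Suppose that Assumption 2 holds. Let $s^*\in\operatorname{int}S$ be the only critical point of $V$ in $S$, and let $\nabla^2V(s^*)$ be positive definite.*

*(a) Let the parametrization be balanced. For small $H$, the set $\mathcal N_H$ contains a local minimizer of $J$. Every local minimizer $u\in\mathcal N_H$ satisfies*

$$|s(u)-s^*|+\|u-u_{s^*}\|_1\le CH,\qquad J(u)=V(s^*)+\frac{DH}2\sum_j|\Delta_j(s^*)|^2+O(H^2).$$

*For continuous basis functions, and in particular for the hold (11), the same holds for every stationary point in $\mathcal N_H$.*

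*(b) Let the parametrization be not balanced. Let $\bar s\in\operatorname{int}S$ satisfy $\Delta_j(\bar s)\ne0$ and*

$$\inf\omega<-\frac{\partial_jV(\bar s)}{|\Delta_j(\bar s)|^2}<\sup\omega\qquad\text{for all }j.\tag{24}$$

*Then $u_{\bar s}$ is an $L^2$ limit of discrete local minimizers. If all $\Delta_j(s^*)$ are nonzero, this applies to every $\bar s$ in a neighborhood of $s^*$.*

*Proof.* (a) The functions $V_H$ converge uniformly to $V$, and $s^*$ is a strict local minimizer. This gives existence. If $|\partial_jV(s)|$ exceeds the error bound in (23), then $V_H$ is strictly monotone in $s_j$ near $s$, and $s$ is not critical. At local minimizers and critical points of $V_H$ we thus have $c|s-s^*|\le|\nabla V(s)|\le CH$. The claims follow from Lemmas 3 and 12, (19) and (22).

(b) Choose nonintegers $\xi_-<\xi_+$ such that all quotients in (24) lie strictly above $\omega(\xi_-)$ and strictly below $\omega(\xi_+)$. Take a box $H(n+[\xi_-,\xi_+]^k)$, with $n\in\mathbb Z^k$, at distance $O(H)$ from $\bar s$. For small $H$, equation (23) shows that $\partial_jV_H$ is negative on the lower $j$-th face and positive on the upper one. The minimum of $V_H$ over the box is therefore interior. Lemma 12 and (19) give the claim. Finally, $\omega$ has mean zero, so $\inf\omega<0<\sup\omega$, and (24) holds near $s^*$. ∎

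### 4.3 Convergence of the reduced Hessian

Theorem 14(a) still allows several stationary points inside a window of width $O(H)$. The second balance condition excludes this.

**Theorem 15.** *Suppose that Assumption 2 holds and that the parametrization is doubly balanced. Then both the maximum norm and the Lipschitz constant of $\nabla V_H-\nabla V$ on $S$ are $O(H)$.*

*Suppose in addition that all critical points of $V$ in $S$ are interior and have an invertible Hessian. Then, for small $H$, they are in bijection with the stationary points of $J$ in $\mathcal N_H$. Corresponding switching times differ by $O(H)$, and local minimizers correspond to local minimizers.*

*Proof.* Write $O_L(H)$ for a function on $S$ whose maximum norm and Lipschitz constant are $O(H)$. Call a function of $(t,s)$ *tame* if it is bounded and Lipschitz on each set $\{s_j<t<s_{j+1}\}$, uniformly in $H$. Let $u=u_{H,s}$, and let $z$ and $w=W$ belong to this KKT point. By Lemma 11(c), $z$ and $w$ are tame.

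If $m$ is tame, then $m^c=m-\sum_j[m]_j\chi_{s_j}$ is Lipschitz on all of $[0,T]\times S$. The remainder $\rho_m=(P_H-I)m^c$ in (10) is $O(H)$. It is uniformly Lipschitz in $s$, because $P_H$ is bounded on $L^\infty$. It is uniformly Lipschitz in $t$, because by Lemma 5

$$\partial_t(P_Hm^c)(t)=\int_0^T\partial_tK_H(t,\tau)\big(m^c(\tau)-m^c(t)\big)\,\mathrm d\tau=O(1).$$

*Step 1: for tame $m$, it holds that $\langle m,w-u\rangle=O_L(H)$.* Since $u=P_Hw$, this expression equals $\langle(P_H-I)m,(P_H-I)w\rangle$. Expand both factors by (10). The jumps are Lipschitz in $s$, so four kinds of terms remain.

- The term $\langle\rho_m,\rho_w\rangle$ is $O_L(H)$, since both factors are $O(H)$ and uniformly Lipschitz.
- The terms $\langle e_{H,s_j},\rho_m\rangle$ and $\langle e_{H,s_j},\rho_w\rangle$ are $O_L(H)$ by (9).
- For $i\ne j$, the term $\langle e_{H,s_i},e_{H,s_j}\rangle$ is exponentially small. So are its partial derivatives $-e_{H,s_j}(s_i)$ and $-e_{H,s_i}(s_j)$.
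- The term $\|e_{H,s_j}\|_2^2$ is $O(H)$. As in Proposition 7, its derivative is $1-2(P_H\chi_{s_j})(s_j)$. This is exponentially small by balance and Lemma 5.

*Step 2: the first term of (7).* Let $\zeta_H(s)$ be the vector $\zeta$ of the discrete KKT point. It satisfies all equations of $\mathcal S=0$ except (8). Differentiating $t\mapsto\Phi_j^{s_{j+1}-t}(z(t))$ shows that the residual in (8) is

$$\int_{s_j}^{s_{j+1}}\mathrm D\Phi_j^{s_{j+1}-t}(z)\,Y_j(z)\,(u-w)\,\mathrm dt.$$

The matrix in the integrand, extended by zero outside the arc, is tame. Step 1 gives $\mathcal S(\zeta_H(s),s)=O_L(H)$. By Lemma 3, a point near $\zeta(s)$ is a smooth function of its residual and of $s$. Hence $\zeta_H-\zeta=O_L(H)$. Since $G_j$ is a smooth function of $\zeta$, its discrete value is $\partial_jV+O_L(H)$.

*Step 3: the second term of (7).* In this step we omit terms that are exponentially small together with their Lipschitz constants. By (10) and balance, the term in question is

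$$T_j=-[w]_j^\top\rho_w(s_j)=\int_0^T[w]_j^\top\dot w(\tau)\,e_{H,\tau}(s_j)\,\mathrm d\tau.$$

Fix $\varepsilon>0$ smaller than half the length of every arc. By (6) and Lemma 11(c), $\dot w$ is bounded, and it is Lipschitz in $s$ as an element of $L^1$. By Lemma 5 we may therefore restrict the integral to $|\tau-s_j|\le\varepsilon$ and replace $K_H$ by the rescaled kernel $K$.

On this interval, $u=w+\rho_w+[w]_je_{H,s_j}$. Insert this into (6). The last summand drops out, because $[w]_j^\top\Lambda[w]_j=0$ by skew-symmetry. What remains is the tame function

$$m=[w]_j^\top\big(\ell(z)+\Lambda(z)(w+\rho_w)\big).$$

With $\kappa(y,\xi):=e_{\xi+y}(\xi)$ we obtain

$$T_j=H\int_{|y|\le\varepsilon/H}m(s_j+Hy,s)\,\kappa(y,s_j/H)\,\mathrm dy.$$

By Lemma 5, $|\kappa|+|\partial_\xi\kappa|\le Ce^{-c|y|}$. By Fubini's theorem, $\int_{y<0}\kappa\,\mathrm dy=\mu_-$ and $\int_{y>0}\kappa\,\mathrm dy=-\mu_+$.

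For $\pm y>0$, write $m(s_j+Hy,s)=m(s_j^\pm,s)+\tilde m(y,s)$. The first part contributes

$$H\big(\mu_-\,m(s_j^-,s)-\mu_+\,m(s_j^+,s)\big).$$

This is $O_L(H)$ because $\mu_\pm$ are constant. The function $\tilde m$ is $O(H|y|)$ and uniformly Lipschitz in $s$. Its contribution is $O(H^2)$, with Lipschitz constant at most $CH\int(1+|y|)e^{-c|y|}\,\mathrm dy$. Thus $T_j=O_L(H)$. With Step 2 and (21), this proves the first claim.

*Step 4: the bijection.* The critical points of $V$ are finite in number. Outside small fixed balls about them, $|\nabla V|\ge c$, so $\nabla V_H$ has no zero there. Inside each ball, $\nabla V_H$ is a small Lipschitz perturbation of an invertible affine map. It has exactly one zero, at distance $O(H)$ from the center.

If the Hessian of $V$ at the center is positive definite, then $V_H$ is strictly convex on the ball. Otherwise $V_H$ is strictly concave along a line through its critical point. Lemma 12 completes the proof. ∎

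## 5 Balanced holds in direct optimal control

Since $\alpha>1$, the hold (11) is a smooth function of time on every closed control interval. It couples the same parameters as linear interpolation. With $\gamma=\alpha^2-1$, the control cost of one interval is

$$\frac H8\big(|q_n+q_{n+1}|^2+\gamma^2|q_{n+1}-q_n|^2\big).$$

### 5.1 Recovering piecewise constant controls

Many applications require piecewise constant inputs. The balanced hold can then be used to locate the switches.

**Corollary 16.** *Let the assumptions of Theorem 14 hold for the hold (11), and let $u\in\mathcal N_H$ be any stationary point. Round $s(u)$ to the nearest grid points $\hat s$. For small $H$, the piecewise constant solution of the frozen problem for $\hat s$, given by Lemma 11, is regular and has cost $V(s^*)+O(H^2)$.*

*Proof.* Piecewise constant controls have the range $[0,1]\subseteq\Theta$, so Section 4 applies to them. Their function $D$ vanishes at the integers. By (22), the cost is $V(\hat s)+O(H^2)$. By Theorem 14(a), $\hat s=s^*+O(H)$, and $\nabla V(s^*)=0$. ∎

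### 5.2 The dry friction example

In Example 1, the frozen problem minimizes $\frac12\|u-4\|_2^2-8s$ subject to $\langle u-4,\chi_s\rangle=1-5s$. Since $\|P_H\chi_s\|_2^2=s-\|e_{H,s}\|_2^2$, we obtain the exact formula

$$V_H(s)=\frac{(1-5s)^2}{2\big(s-\|e_{H,s}\|_2^2\big)}-8s.$$

For the balanced hold, $\|e_{H,s}\|_2^2=\gamma H/4$ on $S$, up to a term that is exponentially small together with two derivatives. Hence $V_H$ is strictly convex for small $H$, and $\mathcal N_H$ contains exactly one stationary point. Up to exponentially small terms, its switching time and cost are

$$s=\frac13-\frac{\gamma H}6,\qquad J=-2+\frac{\gamma H}2.$$

The order $H$ in Theorem 14(a) is therefore sharp.

For linear interpolation, (12) and (13) give a range inside $[-0.2,1.2]$ and $\sup\omega=-\inf\omega=(3-\sqrt3)/12$. Condition (24) then holds on all of $[0.321,0.353]$. Every point of this interval is a limit of switching times of discrete local minimizers. Changing only the shape of the interpolant reduces this set to the single point $1/3$.

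## 6 Summary

This paper shows that a fixed control grid with a local basis need not create artificial minima. The result holds for exactly integrated control-affine problems with a quadratic control cost, near nondegenerate trajectories with transversal crossings. Balance makes the reduced gradient converge, and it singles out one two-point hold. Double balance makes the reduced Hessian converge, and it is compatible with any polynomial order and any finite smoothness.

The analysis does not cover sliding modes, constraints, or control costs that are nonquadratic or have mode-dependent weights. It also does not address minima that a complementarity formulation with finitely many integration steps may add. Theorem 10 gives no bound on the support of the generator, and it would be useful to find the shortest doubly balanced one.
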